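# Limited Data Retention with Unannounced Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Immorlica, Lucier, Mobius and Siderius showed that an algorithm storing nothing but some of its last $m$ data points can estimate a mean to squared error $\epsilon$ with $m$ logarithmic in $1/\epsilon$. We determine how much of this gain survives when the answer must be the ordinary average of everything stored and the time of the query is uncertain.

For Gaussian data in any fixed dimension $d$, the optimal error against an unannounced query is $\Theta(m^{-2-2/d})$. The retention needed is therefore $\Theta(\epsilon^{-d/(2d+2)})$, and the exponential gain disappears. If the query is known to fall in a window of $\omega m$ rounds, for a fixed non-integer $\omega$, the retention needed is
$$\Theta\big(\log^L(1/\epsilon)\,/\,(\log\log(1/\epsilon))^{L-1}\big),\qquad L=\lceil\omega\rceil .$$

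The lower bounds hold even for algorithms that know the distribution and have unlimited side memory, and they have analogues for least squares. The matching algorithms have no side memory and need $O(1/\epsilon)$ samples.

## 1 Introduction

A retention limit tells a firm when each record must be erased. It leaves the firm free to choose which records to keep until then. Immorlica, Lucier, Mobius and Siderius [ILMS24] showed that this freedom is very valuable. Keeping all of the last $m$ points gives squared error of order $1/m$ for a mean, while keeping a well-chosen subset gives error exponentially small in $m$.

Suppose now that the firm curates the database but does not control how it is read. An auditor or a downstream application turns up at a time of its own choosing and runs the standard estimator on every record it finds. How good can the firm make that answer?

The results of [ILMS24] come close to settling this. Their first algorithm returns the average of the stored points and is exponentially accurate. However, it receives its data in batches. Its translation to a stream buffers the next batch and ignores the buffer when answering, which our auditor will not do. We show that no algorithm can avoid the resulting cost, and we find the cost exactly.

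**Optimal Error for the Sample Mean.** Suppose the query may come in any round of a known window of $W$ rounds. For fixed $d$, integer $L\ge1$ and $\kappa\in(0,1)$, we prove the following.

| Query window | Optimal squared error | Retention for error $\epsilon$ |
|---|---|---|
| $(L-1)m<W\le(L-\kappa)m$ | $\exp\big(-\Theta(m^{1/L}(\log m)^{1-1/L})\big)$ | $\Theta\Big(\frac{\log^L(1/\epsilon)}{(\log\log(1/\epsilon))^{L-1}}\Big)$ |
| $5m\log_2m\le W\le\infty$ | $\Theta(m^{-2-2/d})$ | $\Theta(\epsilon^{-d/(2d+2)})$ |

To our knowledge, the only earlier bounds for an unannounced query were the $O(1/\epsilon)$ retention of the keep-everything rule and the nearly logarithmic lower bound of [ILMS24], which allows arbitrary estimators.

The obstacle is turnover. A new point disturbs the average unless simultaneous deletions cancel it. With at most one deletion there are only $m+1$ options, which typically leave an error of order $m^{-1/d}$ in the sum. More deletions cancel better, but they shrink the dataset, and the whole dataset must be replaced every $m$ rounds. An algorithm can afford to shrink for a few retention periods, which gives the first row. It cannot do so for much longer than $\log m$ periods, which gives the second.

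**Roadmap.** Section 2 gives the model and a way to store an estimate. Section 3 presents the two algorithms and then the lower bounds. Section 4 treats regression, and Section 5 discusses limitations and open questions. The longer proofs are in the appendix.

**Related Work.** The framework is from [ILMS24]. They obtain retention $O(d\log(d/\epsilon))$ with a decoder that reads each coordinate from a separate subset. With the plain average at the ends of batches they obtain $O(d^2\log^2(d/\epsilon))$, or $O(\log(1/\epsilon))$ when $d=1$. Our results show that their equivalence between batches and streams cannot preserve the plain average as the output. Wu, Wang and Deng [WWD26] determine the risk of Gaussian mean estimation with finitely many states, a known horizon and an arbitrary decoder. Kaplan et al. [KKM+26] study what a continual sequence of answers reveals about deleted data.

Our subset sum lemma uses the volume-growth argument of Lueker [Lue98], as simplified in [dCdG+23]. Multidimensional and fixed-cardinality versions appear in [BdCC+22] and [NFG+24]. We need few summands and tolerance of adversarial removals together, so we include a proof.

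Our dyadic replacement rule is related to Kanoria's hierarchical greedy matching [Kan21]. Rejecting arrivals to reduce an imbalance is online thinning [DFGR19]. The new difficulty is that every stored point has a deadline. Our drift lemma is a variant of a theorem of Pemantle and Rosenthal [PR99]. Storing an estimate modulo a large number is a standard device in estimation with side information [MST21].

## 2 Model and Preliminaries

**Subsampling Algorithms.** Independent items $x_1,x_2,\ldots\sim N(\theta,I_d)$ arrive one per round, where $\theta\in\mathbb R^d$ is unknown. As in [ILMS24], each item carries its arrival round. The state is a set $S_t\subseteq S_{t-1}\cup\{x_t\}$, computed from $t$, $x_t$, $S_{t-1}$ and fresh randomness. It must satisfy *$m$-recency*: $S_t\subseteq\{x_{t-m+1},\ldots,x_t\}$.

**Query Windows.** The loss in round $t$ is $\|\mathrm{avg}(S_t)-\theta\|^2$, and is infinite if $S_t$ is empty. Define
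$$\mathcal E(m,W)=\inf_{I,\ \text{algorithm}}\ \sup_\theta\ \sup_{t\in I}\ E\|\mathrm{avg}(S_t)-\theta\|^2,$$
where $I$ ranges over intervals of $W\le\infty$ rounds. The algorithm may depend on $I$.

Throughout, $m$ is sufficiently large. Unspecified constants may depend on $d$, $L$ and $\kappa$, but not on $\theta$. Unmarked logarithms are natural.

### 2.1 Storing an Estimate

Both algorithms first learn an estimate $z$, and then hold the average near it. Given an integer $R\ge m$, let
$$z=R^{-2}\sum_{t\le R}\lfloor Rx_t\rfloor ,$$
with floors taken coordinatewise. Let $\zeta$ be the binary encoding of $R^2z \bmod R^3$, followed by a 1. Its length is $B=O(\log R)$.

A list of $B$ rounds *spells* $\zeta$ if the item of its $i$th round is stored exactly when $\zeta_i=1$. The final 1 ensures that such a state is nonempty. The word $\zeta$ determines $z$ modulo $R$. To *read* $z$ in round $t$, an algorithm takes the representative nearest to $x_t$.

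**Lemma 2.1.**

1. *If $2B\le m$, an algorithm with $m$-recency can ensure that, from round $R+B$ on, the last completed block of $B$ rounds spells $\zeta$.*
2. *$E\|z-\theta\|^2\le4d/R$.*
3. *Fix $O(m)$ rounds. Except with probability $e^{-\Omega(\sqrt R)}$, we have $\|z-\theta\|\le R^{-1/4}$ and $z$ is read correctly in all of them.*
4. *If $S_t$ is always nonempty, an event of probability $\pi$ contributes $O(\sqrt{m\pi})$ to the expected loss in round $t$.*

Our algorithms preserve $\zeta$ and obey recency on every input, and each query is analyzed using only the preceding $O(m)$ rounds. By Lemma 2.1, at a cost of a constant factor and an additive $O(1/R)$, we may therefore make three simplifications:

- We condition on a value of $z$ with $\|z-\theta\|\le R^{-1/4}$.
- We analyze the run in which the algorithm is handed $z$ in those rounds.
- We measure error from $z$.

We write $\Sigma=\sum_{y\in S}(y-z)$ for the current state $S$, so that $\mathrm{avg}(S)-z=\Sigma/|S|$.

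## 3 Mean Estimation

**Theorem 3.1.** *If $5m\log_2m\le W\le\infty$, then $\mathcal E(m,W)=\Theta(m^{-2-2/d})$. A single algorithm attains the upper bound in every round $t\ge3m^{2+2/d}$.*

**Theorem 3.2.** *Fix an integer $L\ge1$ and $\kappa\in(0,1)$. If $(L-1)m<W\le(L-\kappa)m$, then*
$$\log\frac1{\mathcal E(m,W)}=\Theta\big(m^{1/L}(\log m)^{1-1/L}\big).$$
*If $\epsilon$ is the error guaranteed by the algorithm, it needs only $O(1/\epsilon)$ rounds before the window opens.*

### 3.1 Algorithm Description

The algorithm for Theorem 3.1 keeps $K=\Theta(m)$ points spread evenly over a cube centered at $z$. It replaces points by nearby arrivals. Some replacements are made to meet deadlines, and the others are made to reduce $\|\Sigma\|$.

Set $R=\lceil m^{2+2/d}\rceil$, so that $B=O(\log m)$. We will choose a small constant $p\le1/2$ and then a large constant $A$.

**Time.** A *step* is an odd round followed by an even round. An *epoch* has $n=\lfloor m/4\rfloor$ steps. It is divided into consecutive *phases* $\ell=0,\ldots,\ell^*$, where $\ell^*=\lceil4\log_2\log m\rceil$. Phase $\ell$ has at least $n/(3(\ell+1)^2)$ steps.

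**Space.** Let $K$ be the largest power of $2^d$ not exceeding $n/A$, and let $h=K^{-1/d}$. Put $U=z+[-\frac12,\frac12)^d$. For $0\le\ell\le\ell^*$, a *cell of level $\ell$* is a dyadic subcube of $U$ with side $2^\ell h$. Its *quota* is $2^{\ell d}$, which is $K$ times its volume.

A point of $U$ has color 0 if it is within $h/4$ of the center of its level-0 cell, and color 1 otherwise. In epoch $j$, points of color $j\bmod2$ are *fresh* and points of the other color are *stale*. Freshness is thus a property of position.

**State.** Items from even rounds form the *pool*. Items from odd rounds form the *register*. Odd rounds are assigned cyclically to the $B$ bits of $\zeta$, and the register holds one item for each bit equal to 1. Its timestamps therefore determine $\zeta$.

After learning $\zeta$, the algorithm spends $2B$ rounds filling the register. It then discards all other items and begins epoch 1. Put $\rho=h\log^3m$.

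> **Algorithm 1** (one round of phase $\ell$, with arriving item $x$)
>
> 1. Read $z$. Delete any pool item that would violate recency. In the first round of an epoch, also delete every pool item that is not stale (*clean-up*).
> 2. If the round is odd and its bit is 1: replace that bit's register item by $x$ if $\|x-z\|\le\rho$, or if that item is more than $n$ rounds old (*overdue*).
> 3. If the round is even, perform a renewal with probability $p$ and a correction otherwise.
>    - *Renewal.* If $x$ is fresh and its level-$\ell$ cell has fewer fresh pool items than its quota, insert $x$. Then delete a stale pool item from the smallest cell containing $x$ that has one, if there is such a cell.
>    - *Correction.* Among pool items with the same level-0 cell and color as $x$, find the $y$ minimizing $\|\Sigma+x-y\|$. Replace $y$ by $x$ if this reduces $\|\Sigma\|$.

Register items are never more than $n+2B<m$ rounds old, so recency always holds.

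### 3.2 Analysis of Algorithm 1

Put $\eta=1/(200\sqrt d)$. Call the state at the start of a step *regular* if $U$ can be partitioned into cells, called *regions*, such that the following hold. Here $\ell(P)$ is the level of $P$.

- **(R1)** Each region holds exactly its quota of pool items.
- **(R2)** The regions of positive level satisfy $\sum_P\mathrm{vol}(P)\,2^{8\ell(P)}\le2\eta$.
- **(R3)** Whatever item arrives in this step, a renewal that inserts it deletes an item from the same region.
- **(R4)** All register items are within $\rho$ of $z$, the one visited in this step is not overdue, and line 1 deletes nothing in this step.

The first lemma says that renewals replace the entire pool in every epoch, almost always by short moves.

**Lemma 3.3.** *For every $p>0$, the following holds if $A$ is large enough. Start from any state at the beginning of epoch $j-2$, and observe the run from just after the clean-up of epoch $j-1$. Except with probability $e^{-\Omega(\log^2m)}$, all $2n$ steps of epochs $j-1$ and $j$ start in regular states.*

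The second says that corrections outweigh renewals.

**Lemma 3.4.** *There are constants $p,c_0,C_0>0$, depending only on $d$, with the following property. Let $X=\|\Sigma\|/h$, and let $\Delta$ be its change over a step that starts in a given regular state. Then $X\le\sqrt dK$ and $E\Delta^8\le C_0$. If $X\ge16d$, then also $E\Delta\le-c_0$.*

The third turns this drift into a bound at each fixed time.

**Lemma 3.5.** *Let $X_0,X_1,\ldots\ge0$ be adapted to $(\mathcal F_i)$, and let $\tau$ be a stopping time. Suppose that on $\{\tau>i\}$,*
$$E[(X_{i+1}-X_i)^8\mid\mathcal F_i]\le C_0,\qquad E[X_{i+1}-X_i\mid\mathcal F_i]\le-c_0\ \text{ whenever }X_i\ge b_0.$$
*Let $N\ge1$. If $X_0\le c_0N/2$ on $\{\tau>0\}$, then $E[X_N^2;\tau\ge N]$ is bounded by a constant depending only on $b_0,c_0,C_0$.*

*Proof of the upper bound in Theorem 3.1.* Take $p$ from Lemma 3.4. Take $A$ large enough for Lemma 3.3 and for $\sqrt dK\le c_0n/2$.

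Consider a query in epoch $j\ge3$. Let $X_i$ be the value of $\|\Sigma\|/h$ after $i$ steps, counted from just after the clean-up of epoch $j-1$. Let $\tau$ be the first $i$ at which the state is irregular. This is a stopping time, because regularity depends only on the state, the clock and $z$.

The number $N$ of steps completed by the query lies in $[n,2n]$. Lemmas 3.4 and 3.5 give $E[X_N^2;\tau\ge2n]=O(1)$. If the query round is odd, one more register update occurs. On $\{\tau>N\}$ it moves $\Sigma$ by at most $2\rho$, and only with probability $O(\rho^d)$, so its second moment is $o(h^2)$.

On $\{\tau\ge2n\}$ the pool has $K$ items. Hence
$$E\big[\|\mathrm{avg}(S_t)-z\|^2;\ \tau\ge2n\big]=O(h^2/K^2)=O(m^{-2-2/d}).$$
The event $\{\tau<2n\}$ is negligible by Lemma 3.3 and Lemma 2.1(4). Finally, epoch 3 starts by round $R+O(m)$. ∎

### 3.3 An Improved Algorithm for Short Windows

When the window is short, the algorithm can spend many old items to cancel each new one. The next lemma shows that a random stock of items can be drawn on repeatedly, whatever has been removed from it before.

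**Lemma 3.6.** *There is $\gamma>0$, depending only on $d$, such that the following holds. Let $y_1,\ldots,y_N$ be independent $N(\mu,I_d)$ vectors with $\|\mu\|\le1$, and let $1\le k\le\gamma N$ be an integer. With probability at least $1-e^{-\gamma N}$, for every $v\in\mathbb R^d$ and $H\subseteq[N]$ with $|H|+16\sqrt d\|v\|\le\gamma N$, there is $D\subseteq[N]\setminus H$ such that*
$$|D|\le2k+16\sqrt d\|v\|,\qquad\Big\|v-\sum_{i\in D}y_i\Big\|\le\sqrt d\,(8k/N)^{k/(4d)}.$$

Let $C_1$ be a large integer constant. Put
$$\lambda=\log R,\qquad k=\lceil8d\lambda/\log\lambda\rceil,\qquad N_L=\lceil C_1\lambda\rceil,\qquad N_j=C_1kN_{j+1}\quad(j<L).$$
Choose $R$ so that $\lambda=(1+o(1))\,c\,m^{1/L}(\log m)^{1-1/L}$, with $c$ small compared with $1/C_1$. Then $B\le N_L$, and
$$\sum_{j\le L}(N_j+B)=O\big(C_1^L\lambda^L/(\log\lambda)^{L-1}\big)\le\kappa m/2.\tag{1}$$

Let $t_1\ge R+m$ be the first round of the window, and set $t_{j+1}=t_j+m-N_j-B$. *Generation $j$* consists of the $N_j+B$ rounds ending at $t_j$. Its first $N_j$ items are its *stock*, and its last $B$ rounds spell $\zeta$. During generation 1, the algorithm keeps the last completed block from Lemma 2.1.

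To *balance with stock $j$* means to delete a smallest set of the remaining items of that stock that leaves $\|\Sigma\|\le1/R$. If there is no such set, nothing is deleted.

> **Algorithm 2** (a round $t$ of generation $j\le L$)
>
> 1. Read $z$. Insert $x_t$ if it is a stock item or its bit of $\zeta$ is 1.
> 2. If $t<t_j$ and $j\ge2$, balance with stock $j-1$.
> 3. If $t=t_j$, delete everything older than generation $j$, and balance with stock $j$.
>
> Between generations, leave the state unchanged. After round $t_{L+1}$, delete everything.

Generation $j$ may legally be held through round $t_{j+1}$. By (1), the generations are disjoint and $t_{L+1}\ge t_1+W$. Appendix B shows that, with overwhelming probability, every balancing succeeds. This gives error $O(1/R)$ throughout the window.

### 3.4 Lower Bounds for Mean Estimation

We now allow any rule that produces sets $S_t\subseteq S_{t-1}\cup\{x_t\}$ with $m$-recency and does not see future items. It may know the distribution and remember the entire past.

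So that the bounds also apply to regression, let $w_t\in\mathbb R^d$ be any fixed function of the $t$th item such that
$$\Pr(\|w_t-v\|\le r)\le(br)^s\qquad\text{for all }v\in\mathbb R^d,\ r>0.\tag{2}$$
Write $k_t=|S_t|$, and let $Z_t$ be the sum of the vectors $w_i$ over the items in $S_t$.

**Proposition 3.7.** *Let $N\ge4\log_2m$ be an integer, and suppose $S_t\ne\emptyset$ for $T\le t\le T+Nm$. Then*
$$\frac1{Nm}\sum_{t=T+1}^{T+Nm}E\|Z_t/k_t\|^2\ \ge\ \frac{(16m)^{-2/s}}{16\,b^2m^2}.$$

**Proposition 3.8.** *Suppose $S_t\ne\emptyset$ and $E\|Z_t/k_t\|^2\le\epsilon$ for $T\le t\le T+(L-1)m$. Then $\log(1/\epsilon)=O(m^{1/L}(\log m)^{1-1/L})$, with a constant depending only on $b,s,L$.*

For the mean, take $w_t=x_t-\theta$, so that $Z_t/k_t=\mathrm{avg}(S_t)-\theta$. A ball of radius $r$ has Gaussian measure at most
$$(r^2/2)^{d/2}/\Gamma(d/2+1)\le(er^2/d)^{d/2}.$$
So (2) holds with $s=d$ and $b^2=e/d$, and the two propositions give the lower bounds in Theorems 3.1 and 3.2.

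Call round $t$ *frugal* if it inserts $x_t$ and deletes at most one item. Proposition 3.7 rests on the following deterministic fact.

**Lemma 3.9.** *If $S_t\ne\emptyset$ for $T\le t\le T+Nm$, then*
$$\sum_{\substack{T<t\le T+Nm\\ t\text{ frugal}}}\frac1{k_{t-1}}\ \ge\ \frac{N\log2-\log m}2 .$$

*Proof.* Consider a period $(u,u+m]$ with $F$ frugal rounds and $G$ other insertions. Let $f$ be the sum of $1/k_{t-1}$ over its frugal rounds.

Recency gives $k_{u+m}\le F+G$. Each non-frugal insertion shrinks the set, so $k_{u+m}\le k_u+F-G$. Adding these inequalities gives $k_{u+m}\le k_u/2+F$.

The size grows only in frugal rounds, by a factor of at most $1+1/k_{t-1}$. It therefore never exceeds $k_ue^f$ during the period, and so $F\le k_ufe^f$. Since $f\le\sinh f$,
$$k_{u+m}\le k_u\big(\tfrac12+fe^f\big)\le\tfrac12k_ue^{2f}.$$
Multiply over the $N$ periods, and use $k_T\le m$ and $k_{T+Nm}\ge1$. ∎

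*Proof of Proposition 3.7.* Give round $t$ the weight $1/k_{t-1}$. By Lemma 3.9, the frugal rounds have total weight at least $\frac38N\log2\ge N/4$.

Choose $r$ with $(br)^s=1/(16m)$. Call round $t$ *lucky* if one of its $k_{t-1}+1$ possible frugal moves would give $\|Z_t\|\le r$. Given the past, (2) bounds the probability of this by $(k_{t-1}+1)/(16m)\le k_{t-1}/(8m)$. The lucky rounds thus have expected total weight at most $N/8$.

It follows that the frugal rounds that are not lucky have expected weight at least $N/8$. In each of them $k_t\le\min(m,2k_{t-1})$, so
$$\|Z_t/k_t\|^2\ge\frac{r^2}{2m}\cdot\frac1{k_{t-1}}.$$
The expected total loss is at least $r^2N/(16m)$. Divide by $Nm$. ∎

Proposition 3.8 is proved in Appendix B by counting backward. The last period needs about $\log(1/\epsilon)$ insertions to form an accurate set. Each insertion inside the window must delete about $\log(1/\epsilon)/\log m$ items. Each earlier period therefore needs that many times more insertions than the next.

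## 4 Linear Regression

Now an item is a pair $(x,y)$ with $y=\langle\theta,x\rangle+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$. The answer $\hat\theta_t$ is any least squares fit to the whole of the nonempty set $S_t$.

**Theorem 4.1.** *Suppose that $\|x\|^2\le\Lambda$ and $\nu=E\|x\|^{-1}<\infty$; the latter holds whenever the model has an intercept. For every retention rule with $m$-recency, every window of at least $5m\log_2m$ rounds contains a round with*
$$E\|\hat\theta_t-\theta\|^2\ge\frac{\sigma^2}{4096\,\Lambda^2\nu^2m^4}.$$
*Every window of more than $(L-1)m$ rounds contains a round with error at least $\exp(-O(m^{1/L}(\log m)^{1-1/L}))$, where the constant depends on $L,\Lambda,\nu,\sigma$.*

*Proof.* Take $w_t=\xi_tx_t$. The normal equations say that $Z_t=\big(\sum_{S_t}x_ix_i^\top\big)(\hat\theta_t-\theta)$. Hence $\|\hat\theta_t-\theta\|\ge\|Z_t\|/(\Lambda k_t)$.

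Given $x$, the values of $\xi$ with $\|\xi x-v\|\le r$ form an interval of length at most $2r/\|x\|$. So (2) holds with $s=1$ and $b=\nu/\sigma$. Apply Propositions 3.7 and 3.8. ∎

Against an unannounced query, ordinary least squares therefore needs retention $\Omega(\epsilon^{-1/4})$, in contrast with the logarithmic retention of the tailored decoder in [ILMS24]. The exponent cannot be improved in this generality, since $d=1$ and $x\equiv1$ is mean estimation.

The argument applies to any loss with $\Lambda$-Lipschitz gradient whose gradient $w_t$ at $\theta$ satisfies (2). Indeed, every stationary point of the empirical loss is at distance at least $\|Z_t\|/(\Lambda k_t)$ from $\theta$.

## 5 Conclusions and Future Work

Prescribing the sample mean does not remove the exponential benefit of curation, and neither does leaving the query time open. Doing both reduces the benefit to a polynomial one, from $m^{-1}$ to $m^{-2-2/d}$.

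Two limitations matter. First, the bounds concern accuracy and give no privacy guarantee: our own algorithms remember $z$ long after its data has been deleted. Second, they concern expected squared error. An algorithm excused from answering in a small fraction of rounds can rebuild its dataset during those rounds.

Several questions remain. We have not determined the transition between the two theorems when $L$ grows with $m$, or the behavior when $W/m$ approaches an integer from below. The constants in our upper bounds grow quickly with $d$, and the optimal joint dependence on $m$ and $d$ is open. So is the exact exponent for least squares under a given continuous design. Finally, Algorithm 1 runs in time polynomial in $m$ per round, whereas Algorithm 2 uses exhaustive search.

## References

[BdCC+22] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

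[Bur73] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[dCdG+23] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot. Revisiting the random subset sum problem. *ESA*, 2023.

[DFGR19] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174, 2019.

[ILMS24] N. Immorlica, B. Lucier, M. Mobius, J. Siderius. Online algorithms with limited data retention. *FORC*, 2024. arXiv:2404.10997.

[JP83] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

[Kan21] Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329, 2021.

[KKM+26] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

[Lue98] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.

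[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[MST21] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side-information. *AISTATS*, 2021.

[NFG+24] E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.

[PR99] R. Pemantle, J. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* 82, 1999.

[WWD26] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## Appendix A. Omitted Proofs from Section 2

### Proof of Lemma 2.1

(1) Divide time into blocks of $B$ rounds. Let the previous block spell the partial sum of the vectors $\lfloor Rx_t\rfloor$ modulo $R^3$, and keep every item of the current block. When the current block ends, add in those of its items that have $t\le R$. Then delete the previous block, and thin the current block so that it spells the new sum. No item is held for more than $2B$ rounds.

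(2) The point $z$ is within $\sqrt d/R$ of the mean of the first $R$ items, which has law $N(\theta,I_d/R)$.

(3) The same observation gives $\Pr(\|z-\theta\|>R^{-1/4})\le e^{-\Omega(\sqrt R)}$. Outside this event, a misreading requires $\|x_t-\theta\|_\infty\ge R/2-1$, which has probability $e^{-\Omega(R^2)}$. Take a union bound over $O(m)=O(R)$ rounds.

(4) By convexity, the square of the loss is at most $\sum_{t-m<u\le t}\|x_u-\theta\|^4$, which has expectation $O(m)$. Apply Cauchy–Schwarz. ∎

## Appendix B. Omitted Proofs from Section 3

Besides Chernoff bounds, we use three standard facts.

- **Negative association [JP83].** Consider the coordinates of a family of independent multinomial vectors. Nonnegative nonincreasing functions $f_i$ of disjoint sets of these coordinates satisfy $E\prod f_i\le\prod Ef_i$.
- **Bounded differences [McD89].** If $Y$ is a function of $n$ independent inputs and each can change it by at most $c$, then $\Pr(Y\ge EY+u)\le\exp(-2u^2/(nc^2))$.
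- **Martingale moments [Bur73].** A sum of $i$ martingale differences, each of $L^8$ norm at most $C$, has $L^8$ norm $O(C\sqrt i)$.

Since $\|z-\theta\|\le1$, the density of an arriving item lies in $[\alpha,1]$ on $z+[-1,1]^d$, for some $\alpha>0$ depending only on $d$.

### Proof of Lemma 3.3

*Deficits.* Fix an epoch. After its clean-up the pool has no fresh items. Only renewals change the number of fresh pool items in a cell.

For a cell $Q$ of level $\ell$, let $N_Q$ count the renewal rounds of phase $\ell$ whose item is a fresh point of $Q$. Let $D_Q$ be the quota of $Q$ minus its number of fresh pool items at the end of phase $\ell$. Then
$$D_Q=(1-N_Q)_+\quad(\ell=0),\qquad D_Q=\Big(\sum_{Q'\text{ child of }Q}D_{Q'}-N_Q\Big)_+\quad(\ell\ge1).$$

Each color occupies a constant fraction of every cell. So $N_Q$ is binomial with mean $\Omega(pA2^{\ell d}/(\ell+1)^2)=\Omega(pA2^{\ell/2})$. Hence $Ee^{-N_Q}\le\exp(-a2^{\ell/2})$, where the constant $a$ can be made as large as we like by increasing $A$.

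Let $\psi_\ell$ be the maximum of $Ee^{D_Q}-1$ over cells of level $\ell$. Then $\psi_0\le2e^{-a}$. For $u,v\ge0$ we have $e^{(u-v)_+}-1\le e^{-v}(e^u-1)$. The count $N_Q$ is independent of earlier phases, and the deficits of distinct children are nonincreasing functions of disjoint sets of counts. Negative association gives
$$\psi_\ell\le\exp(-a2^{\ell/2})\big((1+\psi_{\ell-1})^{2^d}-1\big).$$
Take $a$ so large that $(1+2e^{-a})^{2^d}\le2$. By induction,
$$\Pr(D_Q>0)\le\psi_\ell\le2\exp(-a2^{\ell/2}).\tag{3}$$

*Good epochs.* Call a cell *active* if it has level 0 or has a child with positive deficit. Let $Y$ be the sum of $\mathrm{vol}(Q)2^{8\ell(Q)}$ over active cells of positive level. Call the epoch *good* if $Y\le\eta$ and every cell of level $\ell^*$ has zero deficit.

By (3), for large $a$,
$$EY\le\sum_{\ell=1}^{\ell^*}2^{8\ell+d}\psi_{\ell-1}\le\eta/2.$$
Changing the item and coin of one even round affects counts inside at most two cells of level $\ell^*$. It thus changes $Y$ by at most $2\ell^*2^{(d+8)\ell^*}/K=(\log m)^{O(1)}/m$. Bounded differences gives $\Pr(Y>\eta)\le\exp(-m/(\log m)^{O(1)})$.

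Since $2^{\ell^*/2}\ge\log^2m$, inequality (3) and a union bound handle the cells of level $\ell^*$. So epochs $j-2$, $j-1$ and $j$ are all good, except with probability $e^{-\Omega(\log^2m)}$. Assume that they are.

*Regions.* Fix $i\in\{j-1,j\}$. Take as regions the maximal cells among those active in epoch $i-1$ or epoch $i$. They partition $U$ and satisfy (R2). They depend on the whole of epoch $i$, which is harmless because regularity asks only that a suitable partition exist.

Each region $P$ receives exactly its quota of fresh items in each of the two epochs. Indeed, $D_P=0$, because $P$ either has level $\ell^*$ or has an inactive parent. Moreover, every strict ancestor of $P$ is inactive, so it is full when its phase starts and accepts nothing. In particular, (R1) holds after the clean-up of epoch $i$.

Suppose (R1) holds at some step of phase $\ell$ of epoch $i$. Let $x\in P$ be any point that a renewal would insert in this step. Its level-$\ell$ cell is below quota, so that cell is active and lies inside $P$. No level-$\ell$ cell has more fresh items than its quota during phase $\ell$. Therefore $P$ has fewer fresh items than its quota, and by (R1) it holds a stale item. The deleted item then comes from $P$.

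This proves (R3). Corrections stay within a level-0 cell, so (R1) persists.

*Condition (R4).* At the end of epoch $j-1$, every region is full of fresh items, so the clean-up of epoch $j$ deletes nothing. Every pool item present in epoch $i$ arrived in epoch $i-1$ or $i$. Since $4n\le m$, none is deleted for age.

Any $n$ consecutive rounds contain $\Omega(m/\log m)$ rounds assigned to a given bit. Each brings an item within $\rho$ of $z$ with probability $\Omega(\log^{3d}m/m)$. Except with probability $e^{-\Omega(\log^2m)}$, every such interval in our three epochs contains such an item for every bit. In that case, after the first $n$ rounds of epoch $j-2$, all register items are within $\rho$ of $z$ and none is overdue. ∎

### Proof of Lemma 3.4

*Size.* Let $c_P$ be the center of region $P$. By (R1) and the symmetry of $U$, the vectors $c_P-z$, counted once for each pool item in $P$, sum to zero. Therefore
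$$\Sigma=\sum_{P:\,\ell(P)=0}(y_P-c_P)+v,\tag{4}$$
where $y_P$ is the single pool item in $P$, and $v$ collects the larger regions and the register. By (R2) and (R4),
$$\|v\|\le\eta\sqrt dKh+B\rho\le Kh/100 .$$
Each $\|y_P-c_P\|$ is at most $\sqrt dh/2$, so $X\le\sqrt dK$.

*Moments.* The register update moves $\Sigma/h$ by at most $2\log^3m$, and only with probability $O(\log^{3d}m/m)$. Its first eight moments are $o(1)$.

By (R3), a renewal with $x\in P$ moves $\Sigma/h$ by at most $\sqrt d\,2^{\ell(P)}$. The density is at most 1, so by (R2) the $r$th moment of this move is at most $p(1+2\eta)d^{r/2}\le2pd^{r/2}$ for $1\le r\le8$.

A correction moves $\Sigma/h$ by at most $\sqrt d$ and never increases $X$. Together these bounds give $E\Delta^8\le C_0$.

*Drift.* Suppose $X\ge16d$, and put $u=\Sigma/\|\Sigma\|$. There are at least $0.99K$ regions of level 0. Let $\phi K$ of them satisfy $\langle y_P-c_P,u\rangle\ge-h/16$. Taking the inner product of (4) with $u$ and dividing by $Kh$ gives
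$$0\le\frac{\phi\sqrt d}2-\frac{0.99-\phi}{16}+\frac1{100}.$$
Hence $\phi\ge1/(20\sqrt d)$.

In each of these $\phi K$ regions, consider the open balls of radius $h/16$ centered at $c_P-\frac3{16}hu$ and $c_P-\frac38hu$. Both lie in $P$. The first has color 0 and the second has color 1. If $x$ lies in the ball with the color of $y_P$, then $\langle x-y_P,u\rangle\le-h/16$, and
$$\|\Sigma+x-y_P\|\le\|\Sigma\|+\langle x-y_P,u\rangle+\frac{\|x-y_P\|^2}{2\|\Sigma\|}\le\|\Sigma\|-\frac h{32}.$$

Since $Kh^d=1$, the total volume of these balls is at least a constant depending only on $d$. So, with probability at least some $c_1=c_1(d)>0$, the register is unchanged and a correction lowers $X$ by at least $1/32$. This holds for every $p\le1/2$. Thus
$$E\Delta\le-c_1/32+2p\sqrt d+o(1).$$
Take $p=c_1/(256\sqrt d)$ and $c_0=c_1/64$. ∎

### Proof of Lemma 3.5

Put $\Delta_i=(X_i-X_{i-1})\mathbf 1[\tau\ge i]$ and $M_i=\sum_{r\le i}(\Delta_r-E[\Delta_r\mid\mathcal F_{r-1}])$.

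On $\{\tau\ge N\}$, let $i\le N$ be the last index with $X_{i-1}<b_0$. The drift condition applies to all later increments, so
$$X_N\le b_0+|\Delta_i|+M_N-M_i-c_0(N-i).$$
If there is no such index, then $X_N\le M_N-c_0N/2$. On $\{\tau\ge N\}$ we therefore have
$$(X_N-b_0)_+^2\le(M_N-c_0N/2)_+^2+\sum_{i=1}^N\big(|\Delta_i|+M_N-M_i-c_0(N-i)\big)_+^2 .$$

For $v>0$ we have $(u-v)_+^2\le u^8/v^6$. By the martingale moment bound, the term with $N-i=r\ge1$ has expectation $O(r^4/r^6)=O(r^{-2})$. Likewise, the first term has expectation $O(N^{-2})$. The term with $i=N$ has expectation $O(1)$. The total is bounded. ∎

### Proof of Lemma 3.6

*Growth.* Let $V=[-\frac12,\frac12]^d$. The density of each $y_i$ is at least $\alpha$ on $[-1,1]^d$. If $G\subseteq G'\subseteq V$ and $\mathrm{vol}(G')\le3/4$, Fubini's theorem gives
$$E\,\mathrm{vol}\big((G+y_i)\cap(V\setminus G')\big)\ge\alpha\,\mathrm{vol}(G)/4 .$$
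This volume never exceeds $\mathrm{vol}(G)$. So it is at least $\beta\,\mathrm{vol}(G)$ with probability at least $\beta$, where $\beta=\alpha/8$.

Given a group of $g$ unused vectors, let $G^+$ be the part of $V$ covered by $G$ and its $g$ translates. Add the translates one at a time and apply a Chernoff bound. Except with probability $e^{-\beta g/8}$,
$$\mathrm{vol}(G^+)\ge\min\big(\tfrac34,\ \tfrac12\beta^2g\,\mathrm{vol}(G)\big)\ge\min\big(\tfrac34,\ \sqrt g\,\mathrm{vol}(G)\big),$$
provided $g$ exceeds a constant.

Start from the cube $G_0$ of side $g^{-k/(4d)}$ centered at the origin, and apply this operation to $k$ successive groups. Except with probability $2^ke^{-\beta gk/16}$, at least half of the groups succeed. The final set $G_k$ then has volume at least $3/4$. Each of its points is a point of $G_0$ plus a sum of at most $k$ distinct vectors $y_i$.

*Short targets.* Build a second set $G_k'$ from $k$ further groups. Put $r_0=1/(4\sqrt d)$. If $\|v\|\le r_0$, then $G_k$ and $v-G_k'$ lie in $V\cup(v+V)$, which has volume at most $5/4$. They must therefore intersect.

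Thus, for large $g$ and except with probability $e^{-\beta gk/32}$, every such $v$ is within $\sqrt d\,g^{-k/(4d)}$ of a sum of at most $2k$ distinct vectors.

*Removals.* Fix $H$ with $|H|\le\gamma N$. Apply the preceding result to vectors outside $H$, with $g=\lfloor N/(4k)\rfloor\ge N/(8k)$. For small $\gamma$ this $g$ is large enough, and the failure probability is at most $e^{-\beta N/256}$. Apply it again with $k$ replaced by 1.

There are at most $(e/\gamma)^{\gamma N}$ sets $H$, and $N\ge1/\gamma$. So for small $\gamma$, with probability at least $1-e^{-\gamma N}$, the following hold for all such $H$ and all $\|v\|\le r_0$:

- (a) Some set of at most 2 vectors outside $H$ sums to within $r_0/2$ of $v$.
- (b) Some set of at most $2k$ vectors outside $H$ sums to within $\sqrt d(8k/N)^{k/(4d)}$ of $v$.

*Long targets.* While $\|v\|>r_0$, apply (a) to $r_0v/\|v\|$. Subtract the chosen vectors from $v$ and add their indices to $H$. Each application shortens $v$ by at least $r_0/2$. In total this uses at most $4\|v\|/r_0=16\sqrt d\|v\|$ vectors, where $v$ is the original target. Hence $|H|$ stays at most $\gamma N$. Finish with (b). ∎

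### Proof of the upper bound in Theorem 3.2

Apply Lemma 3.6 to the vectors $x_t-z$ of each stock. Use the parameter $k_j=k$ for $j<L$, and $k_L=\lceil8d\lambda\rceil$. For large $C_1$ we have $k_j\le\gamma N_j/8$ for all $j$. We also have $8k_j/N_j\le1/\lambda$ for $j<L$, and $8k_L/N_L\le1/e$. In every case the lemma's error is at most $\sqrt d\,e^{-2\lambda}\le1/R$.

Given $z$, the items inserted in generation $j$ come from a fixed set $J_j$ of at most $2N_j$ rounds. Since $\|z-\theta\|\le R^{-1/4}$, Gaussian tail bounds give
$$\Big\|\sum_{t\in J_j}(x_t-z)\Big\|\le\frac{\gamma N_j}{64\sqrt d},\qquad\sum_{t\in J_j}\|x_t-z\|=O(N_j),$$
except with probability $e^{-\Omega(N_j)}$. The constants here depend only on $d$. So for large $C_1$, these bounds and the conclusion of Lemma 3.6 hold for all $j$, except with probability $R^{-4}$. Assume that they do.

In round $t_j$, apply the lemma with $H=\emptyset$ and $v=\Sigma$. Balancing succeeds and deletes at most $2k_j+\gamma N_j/4\le\gamma N_j/2$ items.

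Now consider an insertion in generation $j+1$ before round $t_{j+1}$. If the previous balancing succeeded, the insertion leaves $\|\Sigma\|\le1+\|x_t-z\|$. Apply the lemma with $v=\Sigma$ and with $H$ the set of items already deleted from stock $j$. For large $C_1$,
$$\sum_{t\in J_{j+1}}\big(2k+16\sqrt d(1+\|x_t-z\|)\big)=O(kN_{j+1})\le\gamma N_j/2.$$
By induction, the hypothesis $|H|+16\sqrt d\|v\|\le\gamma N_j$ holds at each application, and every balancing succeeds.

Hence $\|\mathrm{avg}(S_t)-z\|\le\|\Sigma\|\le1/R$ throughout the window. By Lemma 2.1 the expected loss is $O(1/R)$. The window may open at any round from $R+m\le2R$ on. ∎

### Proof of Proposition 3.8

Put $t_j=T+(j-1)m$ for $1\le j\le L$. Define
$$\delta=2m\sqrt{Lm\epsilon},\qquad g=\Big\lfloor\log_2\frac1{4Lm(b\delta)^s}\Big\rfloor,\qquad q=\Big\lfloor\frac g{\log_2(m+1)}\Big\rfloor .$$
Then $\log_2(1/\epsilon)\le2g/s+O(\log m)$. If $g<\log_2(m+1)$ we are done, so assume $q\ge1$.

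Each of the following three events has probability at most $1/4$.

1. Some $t\in[t_1,t_L]$ has $\|Z_t\|>\delta$. The bound follows from Markov's inequality and $k_t\le m$.
2. In some round $t\in(t_1,t_L]$, inserting $x_t$ and deleting at most $q$ items could give a sum of norm at most $\delta$. Given the past, there are at most $(m+1)^q\le2^g$ such moves, and (2) applies to each.
3. In some round $t\in(t_L-m,t_L]$, at most $g$ items were inserted in the earlier rounds of this interval, and some subset of them together with $x_t$ has a sum of norm at most $\delta$. Given the past, there are at most $2^g$ such subsets, and again (2) applies.

Fix an outcome in which none of these events occurs. Let $n_j$ be the number of insertions in $(t_j-m,t_j]$.

Consider the arrival round of the newest item of $S_{t_L}$. Since events 1 and 3 fail, $n_L>g$.

Since events 1 and 2 fail, every insertion in $(t_1,t_L]$ deletes at least $q+1$ items, and so shrinks the set by at least $q$. Together with recency, this gives
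$$n_{j-1}\ge k_{t_{j-1}}\ge q\,n_j\qquad(2\le j\le L).$$
Therefore
$$m\ge n_1\ge q^{L-1}g\ge\frac{g^L}{(2\log_2(m+1))^{L-1}} .$$
So $g=O(m^{1/L}(\log m)^{1-1/L})$, and the proposition follows. ∎
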